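# Changepoint Detection via Cross-Fitting: One Comparison Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Wang, Wang and Zou (2024) estimate changepoints by minimizing a penalized cross-fitted loss. Their main theorem gives the correct number of changes and a localization rate for each one, assuming accurate prediction only on nearly homogeneous segments. We give a short, self-contained proof. A single comparison of two segmentations replaces their case analysis, and it needs the segment losses only up to constant factors. We also show by example that the theorem is false as printed, because its tail assumption is slightly too weak. We therefore add one tail condition, which holds in both of their applications. The rate, the signal requirement and the probability bound are unchanged, and the number of changes may diverge.

**Keywords:** Bernstein's inequality; Cross-fitting; Localization rate; Multiple changepoints.

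## 1 Introduction

Many data sequences follow one model for a while and then switch to another. Let $z_1,\dots,z_n$ be independent, with distributions satisfying
$$
P_i=P_{\tau_k^*}\quad\text{for } i\in(\tau_{k-1}^*,\tau_k^*],\qquad 0=\tau_0^*<\tau_1^*<\dots<\tau_{K^*+1}^*=n. \tag{1}
$$
A standard estimator of $\mathcal T^*=\{\tau_1^*,\dots,\tau_{K^*}^*\}$ assigns a loss $L_I$ to each segment $I$ and minimizes
$$
\sum_{k=1}^{K+1}L_{(\tau_{k-1},\tau_k]}+\gamma K \tag{2}
$$
over $K$ and $0=\tau_0<\dots<\tau_{K+1}=n$.

If $L_I$ is evaluated on the data used for fitting, a flexible learner can make it small whether or not $I$ contains a change. Qian, Wang, Wang and Zou (2024), hereafter QWWZ, therefore evaluate it by cross-fitting. Their Theorem 1 concerns learners whose total excess prediction risk on nearly homogeneous segments is $O(d)$. It asserts that the minimizer of (2) has exactly $K^*$ changepoints and locates a change of size $\Delta_k$ to within $O(d/\Delta_k)$.

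The obvious argument compares the minimizer with $\mathcal T^*$. Each true segment then contributes an error of order $d$, so a factor $K^*$ is lost. QWWZ avoid this loss by local modifications. They treat four classes of segments that miss a change and four configurations of surplus estimates, and then solve coupled inequalities for the penalty and the localization constant. This requires the empirical losses to approximate the oracle losses with small relative error, which takes a second case analysis.

Can the obvious comparison be localized directly? We show that it can. It suffices to apply it to a maximal run of badly estimated changepoints.

### 1.1 Our contributions

- We score each true changepoint by its localization error and the number of estimates near it. One comparison bounds every score, and so gives both the number and the locations of the changes (Lemma 1).
- The comparison tolerates arbitrary constant factors. The probabilistic part therefore reduces to one bound, valid for all segments: a validation excess loss lies between one half and three halves of its mean, up to $O(d)$ (Lemma 2).
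- We correct the statement. The proof in QWWZ uses a form of Bernstein's inequality that does not follow from their assumptions, and their theorem can fail (Proposition 1). Condition 4 repairs this. Our proof also applies whenever the inequality they use does hold for the losses at hand.

### 1.2 Related literature

**Localization of penalized estimators:** The estimator, Conditions 1–3 and the conclusions of Theorems 1 and 2 are due to QWWZ. Their case analysis also appears in Qian, Wang and Zou (2025), and we know of no other proof at this level of generality. For changes in mean, comparison with the true segmentation is classical (Yao, 1988; Lavielle and Moulines, 2000). Wang, Yu and Rinaldo (2020) classify estimated segments by the number of changes they contain, and Verzelen et al. (2023) obtain sharp rates by local modifications. Zheng, Eckley and Fearnhead (2022) add up bounds over regions containing at most one change. We use the same exchange principle as these works. What is new is the score, which selects the stretch to be exchanged.

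**Concentration of validation losses:** Bounding a deviation by a fraction of the excess risk is standard for cross-validation (van der Vaart, Dudoit and van der Laan, 2006). The use of Condition 2(b) to control the largest individual risk comes from QWWZ. Our truncation argument is classical; see Nagaev (1979) and Bakhshizadeh, Maleki and de la Peña (2023). Adamczak (2008, Section 2.2) showed that an exponential tail and a variance bound do not imply Bernstein's inequality without a logarithmic loss. Our counterexample builds on his rare large jumps.

### 1.3 Structure and notation

Section 2 defines the estimators and Section 3 states the results. Section 4 checks the added condition in two models, and Section 5 concludes. The proofs are in the Supplementary Material.

We assume $n\ge3$ and write $[n]=\{1,\dots,n\}$. For a loss $\ell$ and a model $f\in\mathcal F$, let $\bar\ell_i(f)=\mathbb E\,\ell(z_i;f)$. As in QWWZ, $f_i^*$ minimizes $\bar\ell_i$ and is constant on true segments, and $f_J^*$ minimizes $\sum_{i\in J}\bar\ell_i$. Define
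$$
r_i(f)=\bar\ell_i(f)-\bar\ell_i(f_i^*)\ge0,\qquad r_J(f)=\sum_{i\in J}r_i(f),\qquad s_{i,f}=\ell(z_i;f)-\ell(z_i;f_i^*)-r_i(f).
$$
The size of the $k$th change is
$$
\Delta_k=r_{\tau_k^*}(f^*_{\tau_k^*+1})\vee r_{\tau_k^*+1}(f^*_{\tau_k^*})>0.
$$
At the two ends we read $\Delta_0^{-1}=\Delta_{K^*+1}^{-1}=0$.

We write $d$ for the accuracy level $d_{\mathsf{acc},n}$ of QWWZ, fix $\kappa\in(0,1]$, and put $b=d/(\log n)^{1/\kappa}$. A single constant $A\ge1$ bounds the fixed constants in their conditions, including $C_\Delta$ and $C_\ell$.

## 2 General methodology

Fix an integer $M\ge2$. The order-preserved folds of a segment $I$ are $J_{m,I}=\{i\in I:i\equiv m \pmod M\}$, $m\in[M]$. A learner trained on $J_{-m,I}=I\setminus J_{m,I}$ returns $\hat f_{m,I}\in\mathcal F$. The cross-fitted loss is
$$
L_I=\sum_{m=1}^M\sum_{i\in J_{m,I}}\ell(z_i;\hat f_{m,I}). \tag{3}
$$
Contiguous folds are treated in Remark S1. If the learner has a tuning parameter $\lambda\in\Lambda$, recycled cross-validation uses instead
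$$
L_I=\min_{\lambda\in\Lambda}\sum_{m=1}^M\sum_{i\in J_{m,I}}\ell\bigl(z_i;\hat f_{m,I}(\lambda)\bigr). \tag{4}
$$

Given an integer $d_{\mathsf m}\ge1$, call $I$ *admissible* if $|I|\ge d_{\mathsf m}$. Throughout, $\widehat{\mathcal T}=\{\hat\tau_1<\dots<\hat\tau_{\widehat K}\}$ is any minimizer of (2) among segmentations into admissible segments.

## 3 A unified theory

### 3.1 Localization from constant-factor bounds

**Condition 1 (Changes).**

(a) $d\ge(\log n)^{1/\kappa}/A$, and for a sufficiently large constant $C_{\mathsf{snr}}$ and all $k\in[K^*+1]$,
$$
\tau_k^*-\tau_{k-1}^*\ge C_{\mathsf{snr}}\,d\,\{(\Delta_{k-1}^{-1}\vee1)+(\Delta_k^{-1}\vee1)\}.
$$

(b) $\Delta_k\le Ab$ for all $k\in[K^*]$.

(c) $r_{\tau_k^*}(f)+r_{\tau_k^*+1}(f)\ge\Delta_k/A$ for all $k\in[K^*]$ and $f\in\mathcal F$.

QWWZ state (c) at the minimizer of its left side, which is equivalent.

Put $h_k=\lfloor C_{\mathsf{snr}}d(\Delta_k^{-1}\vee1)\rfloor$, so that $\tau_k^*-\tau_{k-1}^*\ge h_{k-1}+h_k$. We measure the signal inside $I=(s,e]$ by
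$$
S_I=\sum_{k:\,s<\tau_k^*<e}\Delta_k\,t_{k,I},\qquad t_{k,I}=\min\{\tau_k^*-s,\ e-\tau_k^*,\ h_k\}.
$$
The *windows* $(\tau_k^*-t_{k,I},\tau_k^*+t_{k,I}]$ are disjoint subsets of $I$, and each half of a window lies in one true segment. Pairing the two halves and using Condition 1(c) gives
$$
r_I(f)\ge S_I/A\qquad\text{for every } f\in\mathcal F. \tag{5}
$$

Let $Q_I=L_I-\sum_{i\in I}\ell(z_i;f_i^*)$ be the excess loss of $I$. A *$\rho$-bridge* is an admissible segment obtained from a true segment by moving one endpoint $\tau_k^*$, $k\in[K^*]$, by at most $\rho/\Delta_k$. The following lemma is deterministic and holds for any segment losses.

**Lemma 1.** *Suppose that Condition 1(a) holds and $d_{\mathsf m}\le C_{\mathsf{snr}}d$. Let $\alpha>0$ and $0<a\le a'$ be such that*

- *(L) $Q_I\ge\alpha S_I-a$ for every admissible $I$;*
- *(U) $Q_I\le a$ for every true segment, and $Q_I\le a'$ for every $(2a/\alpha)$-bridge.*

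*If $\gamma>5a'$ and $\alpha\Delta_kh_k>\gamma+4a'$ for all $k\in[K^*]$, then $\widehat K=K^*$ and*
$$
\Delta_k|\hat\tau_k-\tau_k^*|\le 4a'/\alpha\qquad\text{for all }k\in[K^*].
$$

**Remark 1.** This recovers Lemma 1 of QWWZ. Their event gives $Q_I\ge(1-C_{1.2})\,r_I(f_I^*)-C_{1.1}d$ on admissible segments, and $Q_I\le r_I(f_I^*)+C_{1.1}d$ on nearly homogeneous ones. A $\rho$-bridge has $r_I(f_I^*)\le\rho$. By (5), we may take $\alpha=(1-C_{1.2})/A$, $a=C_{1.1}d$ and $a'=a+2a/\alpha$. Any $C_{1.2}<1$ suffices, in place of their requirement $C_{1.2}<1/(1+4C_\Delta)$.

### 3.2 Consistency of the cross-fitted estimator

**Condition 2 (Loss).** For all $i,j\in[n]$ and $f\in\mathcal F$:

(a) There are $\sigma_{i,f}\ge\{\operatorname{Var}(s_{i,f})\}^{1/2}$ and $m_{i,f}>0$ such that, for all $x\ge0$,
$$
\mathbb P(|s_{i,f}|>m_{i,f}x)\le e^{1-x^\kappa},\qquad \sigma_{i,f}\le A\bigl\{\sqrt{b\,r_i(f)}+r_i(f)+d/n\bigr\},\qquad m_{i,f}\le\sigma_{i,f}+b.
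$$

(b) $|\bar\ell_j(f)-\bar\ell_j(f_i^*)|\le A\{r_i(f)+r_j(f_i^*)\}$.

Part (a) is slightly weaker than in QWWZ, where $\sigma_{i,f}^2$ is the variance itself and a number $c_n\le b$ appears under the square root.

Given $\widetilde C>0$, a segment $(s,e]$ is *nearly homogeneous* if $|\mathcal T^*\cap(s,e)|\le1$ and, for some $k$,
$$
|s-\tau_{k-1}^*|\le\widetilde Cd\Delta_{k-1}^{-1},\qquad |e-\tau_k^*|\le\widetilde Cd\Delta_k^{-1}.
$$
As in the proofs of QWWZ, a changepoint at the right endpoint is not counted as a change within the segment.

**Condition 3 (Predictive accuracy).** With probability at least $1-p_n$, every nearly homogeneous $I$ satisfies
$$
\bigl|r_{J_{m,I}}(\hat f_{m,I})-r_{J_{m,I}}(f^*_{J_{-m,I}})\bigr|\le Ad\qquad\text{for all }m\in[M]. \tag{6}
$$

The next condition is the one we add.

**Condition 4 (Rare jumps).** For each $i$ and $f$, at least one of the following holds:

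(i) $\mathbb E\bigl[s_{i,f}^2\exp\{\tfrac12(|s_{i,f}|/m_{i,f})^\kappa\}\bigr]\le A\sigma_{i,f}^2$;

(ii) $m_{i,f}\le Ad/(\log n)^{1+1/\kappa}$.

Alternative (i) is a sub-Weibull form of Bernstein's moment condition. After enlarging $A$, it holds if $|s_{i,f}|/m_{i,f}$ is uniformly bounded. It also holds if $m_{i,f}=O(\sigma_{i,f})$, since integrating the tail bounds its left side by a constant times $m_{i,f}^2$. In particular, Condition 4 follows from
$$
m_{i,f}\le\sigma_{i,f}+d/(\log n)^{1+1/\kappa}. \tag{7}
$$
This is the last inequality of Condition 2(a) with one more logarithm.

**Theorem 1.** *Fix $C>0$. There are constants $C_{\mathsf m}$, $C_\gamma$ and $\widetilde C$, depending only on $A,M,\kappa,C$, with the following property. Suppose that Conditions 1–4 hold and*
$$
C_{\mathsf m}(\log n)^{1/\kappa}\le d_{\mathsf m}\le C_{\mathsf{snr}}d,\qquad C_\gamma d\le\gamma\le C_{\mathsf{snr}}d/(16A). \tag{8}
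$$
*Then, with probability at least $1-p_n-n^{-C}$, the estimator based on (3) satisfies*
$$
\widehat K=K^*\quad\text{and}\quad|\hat\tau_k-\tau_k^*|\le\widetilde C\,d\,\Delta_k^{-1}\ \text{ for all }k\in[K^*].
$$

Both ranges in (8) are nonempty once $C_{\mathsf{snr}}$ is sufficiently large. No constant depends on $K^*$ or on the sizes of the changes.

The probabilistic input is the following bound for a fixed model. It does not distinguish segments by the number of changes they contain.

**Lemma 2.** *Fix $q>0$. There are constants $C_{\mathsf m}\ge2M$ and $C_1$, depending only on $A,M,\kappa,q$, with the following property. Under Conditions 1, 2 and 4 and the bounds on $d_{\mathsf m}$ in (8), each $f\in\mathcal F$ and each fold $J$ of an admissible segment satisfy*
$$
\mathbb P\Bigl(\Bigl|\sum_{i\in J}s_{i,f}\Bigr|>\tfrac12r_J(f)+C_1d\Bigr)\le n^{-q}.
$$

### 3.3 Recycled cross-validation

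The same proof gives Theorem 2 of QWWZ, with the same correction.

**Theorem 2.** *Let $|\Lambda|\le n^c$. In Condition 3, require only that each nearly homogeneous $I$ has some $\lambda_I\in\Lambda$ for which the fits $\hat f_{m,I}(\lambda_I)$ satisfy (6). Then Theorem 1 holds for the loss (4), with constants that also depend on $c$.*

### 3.4 An additional tail condition is needed

**Proposition 1.** *Let $\kappa,\eta\in(0,1]$. For even $n$, there are models and learners with $M=2$, $K^*=1$, $\tau_1^*=n/2$, $\Delta_1=1$ and $d=(\log n)^{1+1/\kappa-\eta}$ such that:*

*(a) For any fixed $C_{\mathsf{snr}}$ and $\widetilde C$ and all large $n$, Conditions 1–3 hold, also in the form stated by QWWZ, with $A=1$ and $p_n=0$. Moreover, $m_{i,f}=d/(\log n)^{1+1/\kappa-\eta}$.*

*(b) For any $\gamma=O(d)$ and $2\le d_{\mathsf m}=O(d)$,*
$$
\mathbb P\bigl(\widehat K=1\text{ and }|\hat\tau_1-\tau_1^*|\le n/5\bigr)\to0.
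$$

Thus Condition 4 cannot be dropped, and the exponent in (7) cannot be lowered.

The step that fails in QWWZ is their Lemma S3. From the tail bound alone, it asserts
$$
\mathbb P\Bigl(\Bigl|\sum_i s_{i,f}\Bigr|\ge t\Bigr)\le2\exp\Bigl\{-c\min\Bigl(\frac{t^2}{\sum_i\sigma_{i,f}^2},\frac{t^\kappa}{\max_i m_{i,f}^\kappa}\Bigr)\Bigr\}. \tag{9}
$$
We use Condition 4 only to prove Lemma S1 below, whose conclusion is also an immediate consequence of (9). For any losses that satisfy (9), Theorems 1 and 2 therefore hold without Condition 4.

## 4 Applications

We check that Condition 4 imposes nothing further in the two applications of QWWZ. Both have $\kappa=1$.

**High-dimensional linear models.** With squared loss and $\delta=f-f_i^*$,
$$
s_{i,f}=(x_i^\top\delta)^2-\mathbb E(x_i^\top\delta)^2-2\epsilon_ix_i^\top\delta.
$$
Under their sub-Gaussian assumptions, its sub-exponential norm is $O\{r_i(f)+r_i(f)^{1/2}\}$. We may take $\sigma_{i,f}=m_{i,f}$ to be a constant multiple of $r_i(f)+r_i(f)^{1/2}+d/n$. Then alternative (i) holds.

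**Multivariate nonparametric models.** For kernel density estimation in dimension $p$ with smoothness $r$, QWWZ use $m_{i,f}=O(\log n)$ and $d=n^{p/(2r+p)}\log^2n$. Then alternative (ii) holds.

## 5 Concluding remarks

Along a run of badly estimated changepoints, each change contributes enough excess loss to pay for fitting one true segment. Only the two ends of the run remain to be paid for, which is why the rate does not involve $K^*$.

Lemma 1 does not use independence, so it can also serve as the deterministic step for time series. We have not revisited the concentration arguments behind the dependent-data theorem of QWWZ.

---

# Supplementary Material

## S1 Theoretical proofs

### S1.1 Proof of Lemma 1

Replacing $L_I$ by $Q_I$ in (2) does not change the minimizers. If $K^*=0$, comparison with the empty segmentation gives $\widehat K\gamma-(\widehat K+1)a\le a$, so $\widehat K=0$.

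Let $K^*\ge1$. Divide $[n-1]$ into consecutive cells $B_1,\dots,B_{K^*}$ such that $B_k$ contains every integer at distance less than $h_k$ from $\tau_k^*$. With $\operatorname{dist}(\cdot,\emptyset)=\infty$, define
$$
n_k=|\widehat{\mathcal T}\cap B_k|,\qquad \varepsilon_k=\Delta_k\min\{\operatorname{dist}(\tau_k^*,\widehat{\mathcal T}),h_k\},\qquad w_k=\alpha\varepsilon_k+(\gamma-a)(n_k-1).
$$

*Step 1: A small score means one accurate estimate.* If $n_k\ge2$, then $w_k\ge\gamma-a>4a'$. If $\operatorname{dist}(\tau_k^*,\widehat{\mathcal T})\ge h_k$, then $w_k\ge\alpha\Delta_kh_k-\gamma>4a'$. Hence $w_k\le4a'$ implies that $B_k$ contains exactly one estimate $\tilde\tau_k$, and that
$$
|\tilde\tau_k-\tau_k^*|<h_k,\qquad \alpha\Delta_k|\tilde\tau_k-\tau_k^*|=w_k. \tag{S1}
$$
It therefore suffices to prove $w_k\le4a'$ for every $k$.

*Step 2: The comparison.* Call $k$ an *anchor* if $w_k\le2a$. Also declare $0$ and $K^*+1$ to be anchors, with $\tilde\tau_0=0$ and $\tilde\tau_{K^*+1}=n$.

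Suppose $k$ is not an anchor, and let $u<k<v$ be the nearest anchors on either side. There are $N=\sum_{u<j<v}n_j$ estimates strictly between $\tilde\tau_u$ and $\tilde\tau_v$. Replace them by the $\nu=v-u-1\ge1$ true changepoints $\tau_{u+1}^*,\dots,\tau_{v-1}^*$.

By (S1), the two outer new segments have lengths at least $h_{u+1}$ and $h_{v-1}$, so they are admissible. Again by (S1), each is a true segment or a $(2a/\alpha)$-bridge. The other $\nu-1$ new segments are true segments.

For $u<j<v$, either $\tau_j^*\in\widehat{\mathcal T}$ and $\varepsilon_j=0$, or $\tau_j^*$ is interior to one of the $N+1$ old segments and contributes at least $\varepsilon_j$ to its signal $S_I$. Optimality of $\widehat{\mathcal T}$, together with (L) and (U), now gives
$$
\alpha\sum_{u<j<v}\varepsilon_j-(N+1)a+N\gamma\ \le\ 2a'+(\nu-1)a+\nu\gamma.
$$
This rearranges to
$$
\sum_{u<j<v}(w_j-2a)\le2a'.
$$
Every summand is positive, because there is no anchor between $u$ and $v$. Thus $w_k\le2a+2a'\le4a'$. ∎

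### S1.2 Proof of Lemma 2

In this subsection, constants in $\lesssim$ depend only on $A,M,\kappa,q$. We fix $f$ and omit it from the notation.

**Lemma S1.** *Suppose that Conditions 2(a) and 4 hold. For $J\subset[n]$, put $V=\sum_{i\in J}\sigma_i^2$ and $\bar m=\max_{i\in J}m_i$. With probability at least $1-n^{-q}$,*
$$
\Bigl|\sum_{i\in J}s_i\Bigr|\lesssim\sqrt{V\log n}+\bar m(\log n)^{1/\kappa}+d.
$$

*Proof.* Set
$$
x=(q+3)\log n,\qquad T_i=m_ix^{1/\kappa},\qquad W=\sqrt{xV}+2\bar mx^{1/\kappa}+d,\qquad \theta=x/W.
$$
Let $Y_i=s_i\wedge T_i$, so that $\mathbb EY_i\le0$ and $|Y_i|\le|s_i|$. Since $Y_i^+\le T_i$ and $\kappa\le1$,
$$
\theta Y_i^+\le\tfrac x2\,(Y_i^+/T_i)\le\tfrac x2\,(Y_i^+/T_i)^\kappa\le\tfrac12(|s_i|/m_i)^\kappa.
$$
Under alternative (ii), we also have $\theta Y_i^+\le xT_i/d\le A(q+3)^{1+1/\kappa}$. Either alternative thus gives $\mathbb E[s_i^2e^{\theta Y_i^+}]\le B\sigma_i^2$, with $B$ depending only on $A,\kappa,q$.

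The inequality $e^y\le1+y+y^2e^{y^+}$ yields $\mathbb Ee^{\theta Y_i}\le\exp(B\theta^2\sigma_i^2)$. As $\theta^2V\le x$, Markov's inequality gives
$$
\mathbb P\Bigl(\sum_{i\in J}Y_i>(B+1)W\Bigr)\le e^{-(B+1)x+Bx}=e^{-x}.
$$
The same argument applies to $-s_i$. Finally, $|s_i|>T_i$ for some $i\in J$ with probability at most $ne^{1-x}$. Hence $|\sum_{i\in J}s_i|\le(B+1)W$, except with probability $(en+2)e^{-x}\le n^{-q}$. ∎

*Proof of Lemma 2.* If $i$ and $j$ lie in the two true segments that meet at $\tau_k^*$, Condition 2(b) gives, for every model,
$$
r_i\le Ar_j+2A\Delta_k. \tag{S2}
$$
Within one true segment, $r_i=r_j$.

Let $J$ be a fold of an admissible $I$, and put $R=r_J$ and $U=d+R/C_{\mathsf m}$. Each $i\in J$ lies in a subinterval of $I$ of length $d_{\mathsf m}$. This subinterval meets at most two true segments and contains at least $\lfloor d_{\mathsf m}/M\rfloor\ge d_{\mathsf m}/(2M)$ points $j$ of $J$. Averaging (S2) over these points and using Condition 1(b), we get
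$$
r_i+b\ \lesssim\ R/d_{\mathsf m}+b\ \le\ U/(\log n)^{1/\kappa}.
$$

Since $d/n\lesssim b$, Condition 2(a) gives $m_i\lesssim r_i+b$ and $\sigma_i^2\lesssim(r_i+b)r_i+(d/n)^2$. Consequently,
$$
\bar m(\log n)^{1/\kappa}\lesssim U,\qquad V\log n\lesssim UR+d^2\le U(R+d).
$$
By Lemma S1, $|\sum_{i\in J}s_i|\lesssim\sqrt{U(R+d)}+U$ with probability at least $1-n^{-q}$. The arithmetic–geometric mean inequality turns this into
$$
\Bigl|\sum_{i\in J}s_i\Bigr|\le\tfrac14(R+d)+C'(d+R/C_{\mathsf m}),
$$
where $C'$ does not depend on $C_{\mathsf m}$. Take $C_{\mathsf m}=4C'\vee2M$ and $C_1=C'+1/4$. ∎

### S1.3 Proof of Theorem 1

Take $C_{\mathsf m}$ and $C_1$ from Lemma 2 with $q=C+3$, and define in turn
$$
\alpha=\frac1{4A},\qquad a=M(2A+C_1)d,\qquad a'=169MA^2a,\qquad C_\gamma=\frac{6a'}d,\qquad\widetilde C=\frac{4a'}{\alpha d}.
$$
By (8), we have $\gamma\ge6a'$ and
$$
\alpha\Delta_kh_k\ge C_{\mathsf{snr}}d/(8A)\ge2\gamma>\gamma+4a'.
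$$
By Lemma 1, it remains to verify (L) and (U).

The fit $\hat f_{m,I}$ is independent of the observations in $J_{m,I}$. Apply Lemma 2 conditionally on this fit, and take a union bound over the at most $Mn^2\le n^3$ pairs $(m,I)$. With probability at least $1-n^{-C}$, every admissible $I$ satisfies
$$
\tfrac12R_I-MC_1d\le Q_I\le\tfrac32R_I+MC_1d,\qquad R_I:=\sum_{m=1}^Mr_{J_{m,I}}(\hat f_{m,I}). \tag{S3}
$$
We work on the intersection of this event with that of Condition 3.

*Step 1: Lower bound.* Each fold has at least $\lfloor t_{k,I}/M\rfloor$ points in each half of the window around $\tau_k^*$, and all points of a fold are evaluated with the same model. By Condition 1(c), the window contributes at least $M\lfloor t_{k,I}/M\rfloor\Delta_k/A$ to $R_I$. This is at least $t_{k,I}\Delta_k/(2A)$ unless $t_{k,I}<M$.

Since $h_k\ge d_{\mathsf m}\ge M$, the exception can occur only at the first and last change inside $I$. Using $\Delta_k\le Ad$, we obtain
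$$
R_I\ge S_I/(2A)-Md. \tag{S4}
$$
Together with (S3), this proves (L).

*Step 2: Upper bound.* Let $I$ be a true segment $I^\circ$, or a $(2a/\alpha)$-bridge obtained from $I^\circ$ by moving $\tau_k^*$. Put $O=I\setminus I^\circ$ and $\rho=|O|\Delta_k$, with $\rho=0$ if $O$ is empty. Then $\rho\le8Aa\le C_{\mathsf{snr}}d/4$. By Condition 1(a), $O$ lies in the adjacent true segment and $|O|\le|I|/4$. As $8Aa\le\widetilde Cd$, the segment $I$ is nearly homogeneous.

Fix $m$, and write $T=J_{-m,I}$ and $g=f_T^*$. Since $|T|\ge|I|/3$, we have $|T\cap I^\circ|\ge|I|/12$. Let $r^\circ$ be the common value of $r_i(g)$ on $I^\circ$, and let $f^\circ$ be the common value of $f_i^*$ there. Because $g$ minimizes $r_T$,
$$
|I|\,r^\circ/12\le r_T(g)\le r_T(f^\circ)\le\rho.
$$
Applying (S2) on $O$ gives $r_I(g)\le A|I|r^\circ+2A\rho\le14A\rho$. Condition 3 then yields $R_I\le M(Ad+14A\rho)$, and (S3) gives
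$$
Q_I\le a+21MA\rho.
$$
The right side equals $a$ for a true segment and is at most $a'$ for a bridge. This proves (U). ∎

**Remark S1 (Contiguous folds).** For contiguous folds, the proof in QWWZ further assumes that
$$
r_{J_{m,I}}(\hat f_{m,I})\ge r_{J_{m,I}}(f^*_{J_{-m,I}})-d
$$
for all admissible $I$ and all $m$. With this included in the event of Condition 3, our proof covers contiguous folds whose sizes differ by at most one.

In Lemma 2, average over a subinterval of the fold of length $\lfloor d_{\mathsf m}/M\rfloor$ containing $i$. Step 2 is unchanged. For Step 1, we use an observation of QWWZ. With $J=J_{m,I}$ and $T=J_{-m,I}$,
$$
r_J(f_T^*)=r_I(f_T^*)-r_T(f_T^*)\ge r_I(f_I^*)-r_T(f_I^*)=r_J(f_I^*).
$$
Summing over $m$ and using (5) gives $R_I\ge S_I/A-Md$, which implies (S4).

### S1.4 Proof of Theorem 2

Take $q=C+c+3$, so that (S3) holds simultaneously for all $\lambda\in\Lambda$. Step 1 uses no accuracy assumption, so (L) holds for every $\lambda$ and hence for the minimum. Step 2 gives (U) at $\lambda_I$, and hence also for the minimum. Lemma 1 completes the proof. ∎

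### S1.5 Proof of Proposition 1

Put $u=(\log n)^{1/\kappa}\le d$ and $\pi=1/(nu)$. Let $z_i=(y_i,x_{i1},\dots,x_{in})$, where $y_i=\mathbf 1\{i>n/2\}$ and the $x_{ij}$ are independent Bernoulli$(\pi)$ variables. The models are pairs $f=(\mu,j)\in\{0,1\}\times\{0,\dots,n\}$, with
$$
\ell(z_i;(\mu,0))=|y_i-\mu|,\qquad \ell(z_i;(\mu,j))=|y_i-\mu|+d/n+u(\pi-x_{ij})\quad(j\ge1).
$$
Given a training set $T$, the learner takes $\mu$ to be a majority label. It takes $j=|T|$ if $|T|\le n/10$, and $j=0$ otherwise.

*Part (a).* We have $f_i^*=(y_i,0)$ and $r_i(\mu,j)=|y_i-\mu|+(d/n)\mathbf 1\{j\ge1\}$. Thus $\Delta_1=1\le b$, and Condition 1 holds for large $n$. Condition 2(b) follows from the triangle inequality.

For $j=0$, $s_{i,f}=0$. For $j\ge1$, $|s_{i,f}|\le u$ always, and $|s_{i,f}|=1/n$ except with probability $\pi\le\exp(-u^\kappa)$. The tail bound therefore holds with $m_{i,f}=1\le b$. Also, for $j\ge1$,
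$$
\operatorname{Var}(s_{i,f})\le u^2\pi=u/n\le r_i(f).
$$
Hence Condition 2(a) holds with the exact variance and $c_n=1$.

On a nearly homogeneous segment, the training majority $\mu$ is unique for large $n$, and $f_T^*=(\mu,0)$. The left side of (6) is then at most $n\cdot d/n=d$, so Condition 3 holds with $p_n=0$.

*Part (b).* For large $n$, a segment of length at least $3n/10$ is fitted with $j=0$ in both folds. Its loss is nonnegative, and is zero if it contains no change. Every segmentation with a single changepoint within $n/5$ of $n/2$ therefore has objective at least $\gamma$.

Now take an integer $j\in[n/16,n/10]$ and consider the segmentation $\{2j,n/2\}$, whose segments are admissible for large $n$. Both folds of $(0,2j]$ use the model $(0,j)$, and the other two segments have zero loss. Its objective is
$$
2j(d+1)/n-uN_j+2\gamma\le d-uN_j+2\gamma,\qquad N_j=\sum_{i\le2j}x_{ij}.
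$$
This is less than $\gamma$ as soon as $N_j\ge t:=\lfloor(d+\gamma)/u\rfloor+1$.

Here $t=O\{(\log n)^{1-\eta}\}$ and $1/(8u)\le2j\pi\le1/5$. Therefore, uniformly in $j$,
$$
\mathbb P(N_j\ge t)\ge\binom{2j}{t}\pi^t(1-\pi)^{2j}\ge\tfrac12(8ut)^{-t}=n^{-o(1)}.
$$
The $N_j$ involve different coordinates, so they are independent, and there are at least $n/30$ of them for large $n$. With probability tending to one, some $N_j\ge t$. On that event, no minimizer consists of a single changepoint within $n/5$ of $n/2$. ∎

## References

Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability* 13. arXiv:0709.3110.

Bakhshizadeh, M., Maleki, A. and de la Peña, V. H. (2023). Sharp concentration results for heavy-tailed distributions. *Information and Inference* 12. arXiv:2003.13819.

Lavielle, M. and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. *Journal of Time Series Analysis* 21.

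Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability* 7.

Qian, C., Wang, G., Wang, Z. and Zou, C. (2024). Changepoint detection in complex models: Cross-fitting is needed. arXiv:2411.07874. Numbering refers to the revised version.

Qian, C., Wang, G. and Zou, C. (2025). Reliever: Relieving the burden of costly model fits for changepoint detection. *Journal of Machine Learning Research* 26. arXiv:2307.01150.

van der Vaart, A. W., Dudoit, S. and van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions* 24.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics* 51. arXiv:2010.11470.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: Penalization, CUSUM and optimality. *Electronic Journal of Statistics* 14. arXiv:1810.09498.

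Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statistics & Probability Letters* 6.

Zheng, C., Eckley, I. A. and Fearnhead, P. (2022). Consistency of a range of penalised cost approaches for detecting multiple changepoints. *Electronic Journal of Statistics* 16. arXiv:1911.01716.
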